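# Flat Bridges from Few Points: The Order of the Largest Angle Path Distance Between Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest angle path distance (LAPD) of Chen, Little and Narayan separates intersecting $d$-dimensional manifolds because a path of $d$-simplices from one manifold to the other has to bend. We ask how few points can carry such a path if every bend is at most $\epsilon$. The path needs order $1/\epsilon$ steps, but we show that for the two-sided angle weight it needs only order $\epsilon^{-1/(d+1)}$ points, and that this is optimal. We then determine the between-manifold LAPD for $n$ random samples from two linear manifolds at the simplex scale $(\log n/n)^{1/d}$. It has order $(\log\log n)^d/(\log n)^{d+1}$ for noiseless data with an intersection of codimension one, and order $(\log\log n/\log n)^{d+1}$ for noisy data in ambient dimension at least $d+2$. When all valid simplices are used, this disproves the previously stated lower bound of order $1/\log n$ and the accompanying denoising guarantee. We prove corrected versions of both.

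**Keywords:** path-based metric, multi-manifold clustering, random simplicial complex, denoising

## 1 Introduction

Many data sets concentrate near a union of low-dimensional manifolds, and multi-manifold clustering (MMC) asks which manifold produced each point. Where two manifolds cross, distance cannot answer this question, and one must use directions. Existing methods compare local principal components (Arias-Castro et al., 2017), constrain the curvature of paths (Babaeian, 2018), or impose angle constraints on a proximity graph (García Trillos et al., 2023; Chen and Li, 2026).

Chen, Little and Narayan (2025), henceforth CLN, measure directions with simplices. They join two $d$-simplices of data points when these share a face, and charge a path its largest bend. The resulting minimax metric is the LAPD, an angular analogue of the longest leg path distance of Little et al. (2020). Its power to separate is measured by bLAPD, the smallest distance between simplices of different manifolds. For simplices of size $e$ with $ne^d\gtrsim\log n$, CLN state that $\mathrm{bLAPD}\gtrsim(ne^d)^{-1}$, and that a denoising step raises it to a constant. They recommend $ne^d\asymp\log n$. We know of no earlier upper bound on bLAPD.

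The argument of CLN (their Appendix B) treats a path of $s$ simplices as a list of $s+d$ distinct points, each of which must land in a small region. However, a path of simplices can return to a point many times without repeating a simplex. This suggests the question studied here: *how many points does a flat path between two manifolds need?*

Long paths on few vertices are familiar in combinatorics. The dual graph of an abstract $d$-complex on $m$ vertices can have diameter of order $m^d$ (Criado and Santos, 2017; Bohman and Newman, 2022; Glock et al., 2026). Connectivity through faces has also been studied in random geometric complexes (Hirsch and Valesin, 2022). Neither setting constrains angles. In ours, the points must lie on two given planes, consecutive simplices must be nearly coplanar, and the small bends must accumulate to a fixed rotation.

Our contributions are (i) a configuration of $m$ points that performs this rotation in steps of order $m^{-(d+1)}$, which is optimal; (ii) matching upper and lower bounds for bLAPD under random sampling; and (iii) conditions under which denoising does and does not work. The sharp statements concern the two-sided weight of CLN. For their one-sided weight our bounds do not match, but they still contradict the rate $1/\log n$.

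Sections 2 and 3 describe the model and the metric, Section 4 states the results, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Problem Setup and Overview

We use the linear model analyzed by CLN, and also allow intersections of lower dimension.

**Assumption 1 (Linear manifolds).** $V_1,V_2\subset\mathbb R^D$ are linear subspaces of dimension $d\ge2$, and $I=V_1\cap V_2$ has dimension $k$ with $1\le k\le d-1$. The manifold $\mathcal M_j$ is the closed unit ball of $V_j$, and $\mathcal M=\mathcal M_1\cup\mathcal M_2$.

**Assumption 2 (Uniform sampling).** $X$ consists of $n$ independent uniform points from the $\tau$-neighborhood of $\mathcal M$. If $\tau=0$, uniformity refers to $d$-dimensional volume on $\mathcal M$.

Each point is labeled by the nearer manifold, with ties broken arbitrarily. Let $\Theta\in(0,\pi/2]$ be the largest principal angle between $V_1$ and $V_2$. For a simplex size $e\le1$, write
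$$N=ne^d,\qquad \Lambda=\frac{\log n}{\log\log n}.$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $V_1,V_2,D$, the shape parameters below, and the constants in the hypotheses. They do not depend on $n,e,\tau$. *With high probability* means with probability $1-O(n^{-(d+1)})$.

Our construction works like a gear train. Each of the $d+1$ vertices of a simplex has $O(m)$ available positions. One sweep of vertex $0$ through its positions and back advances vertex $1$ by one position. One such sweep of vertex $1$ advances vertex $2$, and so on. The last vertex completes its motion after order $m^{d+1}$ steps. A prescribed pattern of $m$ points appears at a given location with probability at least $\exp(-Cm\log m)$, and the intersection offers polynomially many locations. A random sample therefore contains a gear train with $m\asymp\Lambda$.

## 3 Methodology

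The definitions in Sections 3.1 and 3.2 are those of CLN.

### 3.1 The Simplex Graph and LAPD

Fix $q,r_0\in(0,1)$, and let $v_0=\sqrt{d+1}/(d!\,2^{d/2})$ be the volume of the regular unit $d$-simplex. A set of $d+1$ points is a *valid simplex* if all its edge lengths lie in $[e,e/q]$ and its volume is at least $r_0v_0e^d$.

Two simplices are *adjacent* if they have $d$ common vertices. If $\theta$ is their dihedral angle, the *two-sided weight* is $W^2=\min\{\theta,\pi-\theta\}$. The *one-sided weight* is $W^1=\pi-\theta$ for $\theta\ge\pi/2$, and $W^1=\infty$ otherwise. We put
$$\omega=d+1\ \text{ for } W^2,\qquad \omega=d\ \text{ for } W^1 .$$
A statement that names no weight holds for both.

**Assumption 3 (Valid simplices).** $S$ is the set of all valid simplices with vertices in $X$. We take $q\le1/2$ for $W^2$, and $q<1/6$ for $W^1$.

The distance $\mathrm{LAPD}(\Delta,\Delta')$ is the minimum, over paths of adjacent simplices in $S$ from $\Delta$ to $\Delta'$, of the largest weight on the path. A simplex is *pure* if its vertices have a common label. We call a path between pure simplices with different labels a *bridge*. Then bLAPD is the minimum over bridges of the largest weight, and is $\infty$ if there is no bridge.

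### 3.2 Denoising

Denoising with parameters $(\kappa,\eta)$ keeps a simplex exactly when at least $\kappa$ simplices, counting itself, lie within LAPD $\eta$ of it. We write $\mathrm{bLAPD}_{\rm dns}$ for bLAPD recomputed on the simplices that are kept.

### 3.3 Angles Between Planes

For two $d$-planes, or simplices spanning them, let $\angle$ denote the largest principal angle between their direction spaces. This is the angular Hausdorff distance between the unit spheres of those spaces, so it satisfies the triangle inequality. For adjacent simplices, $\angle=W^2\le W^1$.

The matrix of edges at a vertex of a valid simplex has all $d$ singular values of order $e$. Hence
$$\text{moving its vertices by at most } re,\ r\le c,\ \text{ turns its plane by at most } Cr. \tag{1}$$

**Assumption 4 (Small noise).** $0\le\tau\le c_0e$. Here $c_0\le1$ is a constant chosen, using (1), so that $\angle(\Delta,V_j)\le\Theta/8$ for every pure simplex $\Delta$ with label $j$.

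## 4 Main Results

We begin with the deterministic question.

**Theorem 1 (Flattest bridge on $m$ points).** *Let Assumptions 1 and 3 hold, with $e$ sufficiently small. For all large $m$,*
$$m^{-(d+1)}\ \lesssim\ \inf_{X\subset\mathcal M,\ |X|\le m}\mathrm{bLAPD}\ \lesssim\ m^{-\omega}.$$

*Proof.* See Appendix A. ∎

For $W^2$, the optimal bridges thus visit a positive fraction of all $(d+1)$-subsets of their points. The next theorem finds similar bridges in random data.

**Theorem 2 (bLAPD upper bounds).** *Let Assumptions 1–4 hold, with $\log n\lesssim N\le\sqrt n$. The following hold with high probability.*

*(a) $\mathrm{bLAPD}\lesssim\Lambda^{-\omega}$.*

*(b) For $W^2$, $\tau=0$, $k=d-1$ and $N\asymp\log n$, one has $\mathrm{bLAPD}\lesssim(\Lambda^d\log n)^{-1}$.*

*(c) For $W^2$, $\tau=0$, $k=d-1$ and $N\le(\log n)^\alpha$ with $\alpha$ fixed, one has*
$$\mathrm{bLAPD}\lesssim\frac{(\log\log n)^{2d+2}}{N(\log n)^d}.$$

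*Proof.* See Appendix B. ∎

**Remark.** Since $\omega\ge2$, part (a) gives $\mathrm{bLAPD}=o(1/N)$ when $N\asymp\log n$. This contradicts the theorem "bLAPD lower bound" of CLN for both weights. CLN build candidate simplices from $B$ annular neighbors of each point, and their theorems place no restriction on $B$. Every valid simplex is a candidate with high probability once $B\ge CN$. Our upper bounds concern this case and make no claim about fixed $B$. Our lower bounds hold for every subfamily of $S$ and every $q$.

**Theorem 3 (bLAPD lower bounds).** *Let Assumptions 1–4 hold, with $N\gtrsim\log n$. The following hold with high probability.*

*(a) $\mathrm{bLAPD}\gtrsim N^{-1}(\log n)^{-d}$.*

*(b) If $N\asymp\log n$, then $\mathrm{bLAPD}\gtrsim(\Lambda^d\log n)^{-1}$.*

*(c) If $N\asymp\log n$, $D\ge d+2$ and $\tau\ge e/\log n$, then $\mathrm{bLAPD}\gtrsim\Lambda^{-(d+1)}$.*

*Proof.* See Appendix C. ∎

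By Theorem 2(c), the exponent $d$ in part (a) is optimal for every polylogarithmic $N$ in this range. We turn to denoising.

**Theorem 4 (bLAPD with denoising).** *Let Assumptions 1–4 hold, with $N\asymp\log n$, and fix $\alpha>0$. There are constants $c,C$ such that the following hold with high probability.*

*(a) If $\kappa\le c\Lambda^\omega$ and $\eta\ge C\Lambda^{-\omega}$, then $\mathrm{bLAPD}_{\rm dns}=\mathrm{bLAPD}$.*

*(b) For $W^2$, if $1\le\kappa\le c\Lambda^{d+1}$ and $\eta\ge(\log n)^{-\alpha}$, then $\mathrm{bLAPD}_{\rm dns}\lesssim\kappa\Lambda^{-(d+1)}$.*

*(c) Let $s_n=\Lambda^{d+1}$ under the hypotheses of Theorem 3(c), and $s_n=\Lambda^d\log n$ otherwise. If $\kappa\ge Cs_n$ and $\eta\le c/s_n$, then $\mathrm{bLAPD}_{\rm dns}\ge\Theta/4$.*

*Proof.* See Appendix D. ∎

**Remark.** CLN state that $\mathrm{bLAPD}_{\rm dns}\ge\Theta/4$ for parameters $\kappa\asymp\log n$ and $\eta\asymp1/\log n$. By (a), these parameters leave bLAPD unchanged. For $W^2$, part (b) shows that lowering $\eta$ by any power of $\log n$ does not restore a constant distance, because $\kappa$ must also reach order $\Lambda^{d+1}$.

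Part (c) does not say how many pure simplices are kept. For $W^2$ and $\tau=0$, every pure simplex that satisfies the validity constraints with a fixed relative margin is kept when $\kappa\asymp s_n$, provided $N/\log n$ is a large enough constant. Indeed, by a Chernoff bound each of its vertices has order $N$ nearby substitutes on the same manifold. These give order $N^{d+1}\gg s_n$ simplices at distance zero.

Combining the upper and lower bounds gives our main result.

**Theorem 5 (Order of bLAPD).** *Let Assumptions 1–4 hold, with the weight $W^2$ and $e\asymp(\log n/n)^{1/d}$. With high probability,*
$$\mathrm{bLAPD}\asymp
\begin{cases}
\dfrac{(\log\log n)^{d}}{(\log n)^{d+1}} & \text{if } \tau=0 \text{ and } k=d-1,\\[3mm]
\left(\dfrac{\log\log n}{\log n}\right)^{d+1} & \text{if } \tau\ge e/\log n \text{ and } D\ge d+2 .
\end{cases}$$
*For all admissible $\tau$, $k$ and $D$, one has $\mathrm{bLAPD}=(\log n)^{-(d+1)+o(1)}$ with high probability.*

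*Proof.* The first case follows from Theorems 2(b) and 3(b), and the second from Theorems 2(a) and 3(c). The last statement follows from Theorems 2(a) and 3(b). ∎

The two cases differ in the cost of the last gear. Without noise, that gear can be assembled from order $\log n$ loosely placed sample points. With noise, each of its points must be unusually well aligned, and only order $\Lambda$ are available.

## 5 Conclusion

Flat bridges need far fewer points than steps. This determines the between-manifold LAPD at the recommended scale, and it forces the neighbor count in denoising to be about $(\log n)^{d+1}$.

For the one-sided weight we have only located the extremal exponent between $d$ and $d+1$. It also remains open how bLAPD depends on $B$ when $B$ is much smaller than $N$. The experiments of CLN use a fixed $B$ by default, and our asymptotic results do not conflict with them.

## Appendix A. Proof of Theorem 1

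For the lower bound, take an optimal bridge that repeats no simplex. It has fewer than $\binom m{d+1}$ steps, and by the triangle inequality its weights sum to at least $\Theta$. The rest of this appendix proves the upper bound.

### A.1 Frames

Let $p=d-k$, and let $f_1,\dots,f_k$ be an orthonormal basis of $I$. By the singular value decomposition, it extends to orthonormal bases of $V_1$ and $V_2$ by vectors $u_1,\dots,u_p$ and $w_1,\dots,w_p$ such that $\langle u_i,w_j\rangle=0$ for $i\ne j$ and $\langle u_i,w_i\rangle\in(-1,0]$. For $1\le i\le p$ and $a,b\in[0,1]$ with $\max\{a,b\}=1$, define the *frame*
$$\Sigma_i(a,b)=(au_i,\ u_{i+1},\dots,u_p,\ f_1,\dots,f_k,\ w_1,\dots,w_{i-1},\ bw_i).$$
As sets of vertices,
$$\Sigma_1(1,0)\subset V_1,\qquad \Sigma_i(0,1)=\Sigma_{i+1}(1,0),\qquad \Sigma_p(0,1)\subset V_2. \tag{2}$$

The $d-1$ middle vertices of a frame are orthonormal, and are orthogonal to both end vertices. Also $1\le\|au_i-bw_i\|\le\|u_i-w_i\|<2$. Hence all edge lengths lie in a compact subset of $[1,2)$. Projecting onto the span of the middle vertices and $au_i-bw_i$ shows that the volume is at least $\|au_i-bw_i\|/d!\ge v_0$.

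List the vertices of a frame as $P_0,\dots,P_d$, in the displayed order or its reverse. Since $k\ge1$, any two consecutive vertices lie together in $V_1$ or together in $V_2$. Therefore
$$\tilde P_j=(1-\beta)P_j+\beta P_{j-1}\in V_1\cup V_2\qquad(1\le j\le d).$$
A *variant* of the frame is obtained by replacing some, possibly none, of the $P_j$ by $\tilde P_j$. We choose $\beta$, and rescale lengths so that $e$ becomes a fixed number, as follows.

- For $W^2$, take $e<1$ close enough to $1$ that all frames satisfy the validity constraints strictly. This is possible because $q\le1/2$. By compactness, the same holds for all variants if $\beta>0$ is a small constant.
- For $W^1$, take $\beta=2$ and $e\in(6q,1)$. The barycentric coordinates of a variant form a triangular integer matrix with diagonal entries $\pm1$, so the variant has the volume of its frame. Each edge is a nonzero integer combination $\sum n_jP_j$ with $\sum n_j=0$ and $\sum|n_j|\le6$. It either involves a middle vertex or is a multiple of $P_0-P_d$, so its length lies in $[1,6]$.

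In both cases there is $\rho_0>0$ such that every simplex whose vertices are within $\rho_0$ of those of a variant is valid.

When $\beta=2$, exchanging $P_j$ and $\tilde P_j$ reverses the sign of the barycentric determinant. The two variants then have dihedral angle $\pi$. We call a step between simplices within $\rho_0$ of such a pair a *flip*. After decreasing $\rho_0$, every flip has dihedral angle above $\pi/2$, so $W^1=W^2$ on flips.

Below, $\rho>0$ is a constant small enough that all simplices constructed are within $\rho_0/2$ of variants, and all vectors $\xi$ that occur satisfy $\|\xi\|_\infty\le1/2$.

### A.2 The Gear Train

Fix an ordered frame with $\|P_0\|=1$ and $\|P_d\|=b\in(0,1]$. Its vertices are linearly independent. For $\xi\in\mathbb R^{d+1}$, define the $d$-plane
$$L(\xi)=\Big\{\sum_{j=0}^d y_jP_j:\ \sum_{j=0}^d(1+\xi_j)y_j=1\Big\}.$$
The basis $P_0,\dots,P_{d-1},P_d/b$ does not depend on $b$. In this basis, the direction space of $L(\xi)$ is the graph of the linear form $-b\sum_{j<d}\frac{1+\xi_j}{1+\xi_d}y_j$. Hence
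$$\angle(L(\xi),L(\xi'))\le Cb\,\|\xi-\xi'\|. \tag{3}$$

Put $\gamma=\beta/(1-\beta)$, and define points of $V_1\cup V_2$ by
$$P_j(h)=\frac{P_j}{1+h},\qquad \tilde P_j(h)=\frac{\tilde P_j}{1+(1-\beta)h}.$$
Substitution gives
$$P_j(h)\in L(\xi)\iff\xi_j=h,\qquad \tilde P_j(h)\in L(\xi)\iff\xi_j=h-\gamma\xi_{j-1}. \tag{4}$$

A *$j$-state* is a tuple $(Q_0,\dots,Q_j)$ in which each $Q_i$ is $P_i(h_i)$ or, for $i\ge1$, $\tilde P_i(h_i)$. By (4), it determines $\xi_0,\dots,\xi_j$. A $d$-state is a simplex spanning $L(\xi)$. The *rest state* $R_j(h)=(P_0,\dots,P_{j-1},P_j(h))$ has coordinates $(0,\dots,0,h)$.

The recursion in the next lemma runs a shorter sequence forward and backward, as in the reflected Gray code (see Savage, 1997). By (4), the two runs have different effects on the next coordinate.

**Lemma 6 (Gear train).** *Let $0<|t|\le\rho$, let $m\ge1/|\gamma|$ be an integer, and let $0\le j\le d$. There is a sequence of $j$-states from $R_j(0)$ to $R_j(t)$ with the following properties.*

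1. *It uses at most $(j+1)(2m+1)$ points, all with $|h_i|\le|t|$.*
2. *Each step replaces one entry and changes $(\xi_0,\dots,\xi_j)$ by at most $C|t|m^{-(j+1)}$.*

*For $j\ge1$, if the last bound is weakened to $C|t|m^{-j}$, one can also require every step to exchange some $P_i(h)$ with some $\tilde P_i(h')$.*

*Proof.* Let $\delta=t/m$. For $j=0$, use $P_0(0),P_0(\delta),\dots,P_0(t)$.

For $j\ge1$, let $\Gamma$ be the sequence of $(j-1)$-states given by induction for $t'=\delta/\gamma$. Note that $|t'|\le|t|$. For $h=0,\delta,\dots,t-\delta$, pass from $R_j(h)$ to $R_j(h+\delta)$ in four stages.

1. Keep $Q_j=P_j(h)$ and run $\Gamma$ forward. At the end, $\xi_{j-1}=\delta/\gamma$ and $\xi_j=h$.
2. Replace $Q_j$ by $\tilde P_j(h+\delta)$. By (4), no coordinate changes.
3. Run $\Gamma$ backward. At the end, $\xi_{j-1}=0$ and $\xi_j=h+\delta$.
4. Replace $Q_j$ by $P_j(h+\delta)$. Again no coordinate changes.

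The same $\Gamma$ serves for every $h$, so at most $2m+1$ points are added. A step in stage 1 or 3 changes the lower coordinates by at most $C|t'|m^{-j}$, and changes $\xi_j$ by at most $|\gamma|$ times this amount. This proves the first assertion.

For the second, start the induction at $j=1$. Keep $Q_0=P_0$, and let $Q_1$ run through $P_1(0),\tilde P_1(\delta),P_1(\delta),\tilde P_1(2\delta),\dots,P_1(t)$. Each step changes $\xi_1$ by at most $|\delta|$. The induction step is unchanged. ∎

Take $j=d$ and $t=\rho$, using the second assertion for $W^1$. By (3), $O(m)$ points suffice to replace $P_d$ by $P_d/(1+\rho)$ with weights at most $Cbm^{-\omega}$. All other vertices return to their places.

### A.3 Assembling the Bridge

Let $m_*=\lceil\max\{1/|\gamma|,4/\rho\}\rceil$.

**Proposition 7.** *For every $m\ge m_*$ there is a bridge on at most $Cm$ points of $V_1\cup V_2$, all of norm at most $C$, with weights at most $Cm^{-\omega}$. If each point is moved by at most $\epsilon'\le c$, it remains a bridge, and its weights grow by at most $C\epsilon'$.*

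*Proof.* Put $\epsilon=m^{-\omega}$ and $b_l=(1+\rho)^{-l}$. Let $l^*=O(\log(1/\epsilon))$ be the first index with $b_{l^*}\le\epsilon$. For $0\le l<l^*$, join $\Sigma_i(1,b_l)$ to $\Sigma_i(1,b_{l+1})$ by a gear train with parameter
$$m_l=m_*+\lceil m\,b_l^{1/(d+1)}\rceil. \tag{5}$$
Its weights are at most $Cb_lm_l^{-\omega}\le C\epsilon$. Moreover, $\sum_l m_l\le C(l^*+m)\le Cm$.

Next replace the vertex $x=b_{l^*}w_i$ by $0$, at weight $O(\epsilon)$. For $W^1$, do this in two flips through $2y-x$, where $y$ is the vertex next to $x$ in the frame order. We have joined $\Sigma_i(1,1)$ to $\Sigma_i(1,0)$. The reversed order joins $\Sigma_i(1,1)$ to $\Sigma_i(0,1)$. By (2), these paths concatenate to a path from a simplex in $V_1$ to a simplex in $V_2$.

Finally, translate the vertices of the first simplex by $\rho u_1$, one at a time, and those of the last by $\rho w_p$. For $W^1$, use two flips per vertex as before. These steps stay in $V_1$ or $V_2$ and have weight zero. Each vertex of the new end simplices is at a fixed positive distance from the other subspace.

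Small perturbations therefore preserve the labels of the end simplices. They also preserve validity and flips, and (1) bounds the change in the weights. If a perturbation makes two consecutive simplices coincide, omit that step. ∎

Returning to the original scale proves Theorem 1.

## Appendix B. Proof of Theorem 2

Let $X^-$ and $X^+$ be Poisson processes whose intensities are $n/2$ and $2n$ times the sampling law. They can be coupled with $X$ so that $X^-\subset X\subset X^+$ with probability $1-O(\exp(-cn))$. Adding points destroys no bridge, so we work with $X^-$.

In this appendix, lengths are in the units of Appendix A. For a set $A$, let $\pi(A)$ be the probability that $X^-$ meets $A$. It is at least half the minimum of $1$ and the expected number of points in $A$. Consider a ball of radius $r\le1$ centered on $V_1\cup V_2$ at bounded distance from the origin. Since $\tau\le e$, its expected number of points is at least $cNr^D$, and so
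$$\pi(\text{ball})\ge cr^D. \tag{6}$$

**Lemma 8 (Finding a pattern).** *Let $N\le\sqrt n$, and let $A_1,\dots,A_J$ be Borel subsets of a ball of constant radius about the origin. If $\prod_i\pi(A_i)\ge n^{-1/(4d)}$, then with high probability there is $z\in I$ such that $X^-$ meets every $A_i+z$.*

*Proof.* By the Harris–FKG inequality, increasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Chapter 20). Thus all the $A_i$ are met with probability at least $n^{-1/(4d)}$.

In the present units, each $\mathcal M_j$ has radius at least $cn^{1/(2d)}$. Hence there are $cn^{1/(2d)}$ disjoint translates of the ball along $I$ that stay within half this radius. They carry independent, identically distributed processes. All of them fail with probability at most $\exp(-cn^{1/(4d)})$. ∎

*Proof of (a).* Apply Proposition 7 with $m=\lfloor\delta\Lambda\rfloor$, and surround each point by a ball of radius $m^{-\omega}$. By (6), the product in Lemma 8 is at least $\exp(-Cm\log m)\ge n^{-C\delta}$. A small constant $\delta$ therefore gives a bridge with weights $O(\Lambda^{-\omega})$. ∎

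For the remaining parts, we loosen the positions of the points in the last gear.

**Lemma 9 (A loose last gear).** *Use $W^2$, let $k=d-1$, and fix a frame as in Section A.2. For integers $m,K\ge m_*$, there are $O(m)$ prescribed points of $V_1\cup V_2$ and $K$ cells $\Omega_1,\dots,\Omega_K\subset V_1\cup V_2$, each of $d$-volume at least $cb/K$, with the following property. For any choice of $y_i\in\Omega_i$, the prescribed points and the $y_i$ carry a path from the frame to $(P_0,\dots,P_{d-1},P_d/(1+\rho))$ with weights at most $Cb/(Km^d)$.*

*Proof.* The vectors $P_1,\dots,P_d$ form an orthogonal basis of $V_1$ or of $V_2$. For small $\sigma\in\mathbb R^{d-1}$ and $z\in\mathbb R$, put
$$y(\sigma,z)=\frac{P_d+\sum_{j=1}^{d-1}\sigma_jP_j}{1+z+\sum_{j=1}^{d-1}\sigma_j}.$$
This map is injective near zero, its Jacobian has order $b$, and
$$y(\sigma,z)\in L(\xi)\iff\xi_d=z-\sum_{j=1}^{d-1}\sigma_j\xi_j. \tag{7}$$
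Let $\Omega_i$ be the image of the set
$$(i-1)\rho/K\le z\le i\rho/K,\qquad \|\sigma\|_\infty\le\rho,\qquad (-1)^i\sigma_{d-1}\ge\rho/2 .$$
It has volume at least $cb/K$. Prescribe $y_0=y(0,0)$ and $y_{K+1}=y(0,\rho)$. The parameters of two consecutive points $y_i,y_{i+1}$ satisfy
$$|z-z'|\le2\rho/K,\qquad |\sigma_{d-1}-\sigma'_{d-1}|\ge\rho/2. \tag{8}$$

Let $t=4/K\le\rho$. Two applications of Lemma 6 give a sequence $\Gamma$ of $(d-1)$-states from $R_{d-1}(-t)$ through $R_{d-1}(0)$ to $R_{d-1}(t)$. It uses $O(m)$ points, which we also prescribe, and its steps have size at most $C/(Km^d)$. For each $i$, appending $y_i$ to the states of $\Gamma$ gives a path of simplices. By (3) and (7), its weights satisfy the required bound.

It remains to join the paths for $i$ and $i+1$. At the two ends of $\Gamma$, their values of $\xi_d$ differ by $z-z'\pm t(\sigma_{d-1}-\sigma'_{d-1})$. By (8), one of these numbers is nonnegative and the other is nonpositive. At some state of $\Gamma$, the difference therefore has absolute value at most $C/(Km^d)$. Exchange $y_i$ for $y_{i+1}$ at that state. ∎

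Now let $\tau=0$. In the proof of Proposition 7, replace the gear train at scale $b_l$ by Lemma 9 with parameters $(m_l,K_l)$. The resulting bridge has weights $O(\epsilon)$ provided
$$b_l/(K_lm_l^d)\le\epsilon\qquad(0\le l<l^*), \tag{9}$$
where $l^*$ is again the first index with $b_{l^*}\le\epsilon$. We apply Lemma 8 to the cells and to balls of radius $\epsilon$ about the prescribed points. A cell at scale $b_l$ contains at least $cNb_l/K_l$ points in expectation. In both cases below, $l^*$ and $\log(1/\epsilon)$ are $O(\log\log n)$.

*Proof of (b).* Take $m=\delta\Lambda$, $K=\delta\log n$ and $\epsilon=1/(Km^d)$. Define $m_l$ by (5), and put $K_l=m_*+\lceil Kb_l^{1/(d+1)}\rceil$. Then (9) holds. Each cell at scale $b_l$ has $\pi\ge cb_l$. The negative logarithm of the product in Lemma 8 is thus at most
$$C\sum_{l<l^*}\big(m_l\log(1/\epsilon)+(l+1)K_l\big)\le C\delta\log n+O((\log\log n)^2).$$
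A small constant $\delta$ completes the proof. ∎

*Proof of (c).* Put $g=(\log\log n)^2$, and take
$$m_l=m=\lfloor\delta\log n/g\rfloor,\qquad K_l=m_*+\lceil Nb_l/g\rceil,\qquad \epsilon=g/(Nm^d).$$
Again (9) holds. We bound the negative logarithm of the product in Lemma 8.

- The $O(ml^*)$ balls contribute at most $C\delta\log n$.
- The scales with $Nb_l\ge g$ have $O(N)$ cells in total, each empty with probability at most $\exp(-cg)$. They contribute $o(1)$, since $\log N=O(\log\log n)$.
- Every other scale has $O(1)$ cells, each with $\pi\ge c\epsilon$. These contribute $O(g)$ in total.

For small $\delta$, Lemma 8 applies, and $\epsilon\lesssim g^{d+1}/(N(\log n)^d)$. ∎

## Appendix C. Proof of Theorem 3

Following CLN, call a valid simplex *straddle* if its angles with $V_1$ and $V_2$ are both at least $\Theta/4$. Join two straddle simplices if they are adjacent with $W^2\le\epsilon$. We call the connected components of this graph *$\epsilon$-clusters*. The next lemma uses the "super straddle" device of CLN to reduce the lower bounds to bounds on cluster sizes.

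**Lemma 10.** *Suppose every $\epsilon$-cluster has fewer than $s$ simplices, where $s$ is a positive integer, and let $\eta\le\min\{\epsilon,\Theta/(8s)\}$. Then $\mathrm{bLAPD}>\eta$. Moreover, denoising with this $\eta$ and any $\kappa\ge s$ gives $\mathrm{bLAPD}_{\rm dns}\ge\Theta/4$.*

*Proof.* Let $\phi(\Delta)=\angle(\Delta,V_1)$. A step changes $\phi$ by at most its weight, and a simplex with $\phi\in[\Theta/4,3\Theta/4]$ is straddle. Call $\Delta$ *central* if $\phi(\Delta)\in[3\Theta/8,5\Theta/8]$. Along a bridge, $\phi$ passes from at most $\Theta/8$ to at least $7\Theta/8$. Hence every bridge contains a central simplex or a weight above $\Theta/4$.

Let $\Delta$ be central. Its $\eta$-cluster has fewer than $s$ members. Any simplex joined to that cluster by a weight at most $\eta$ has $|\phi-\phi(\Delta)|\le s\eta\le\Theta/8$. It is therefore straddle and belongs to the cluster. So fewer than $s$ simplices lie within LAPD $\eta$ of $\Delta$, and none of them is pure. Both conclusions follow. ∎

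**Proposition 11 (Cluster sizes).** *Under the hypotheses of parts (a), (b) and (c) of Theorem 3, respectively, there are an integer $s$ and a number $\epsilon$ of the following orders such that, with high probability, every $\epsilon$-cluster has fewer than $s$ simplices:*

*(a) $s\asymp(\log n)^{d+1}$ and $\epsilon\asymp N^{-1}(\log n)^{-d}$;*

*(b) $s\asymp\Lambda^d\log n$ and $\epsilon=1/s$;*

*(c) $s\asymp\Lambda^{d+1}$ and $\epsilon=1/s$.*

Theorem 3 follows from Proposition 11 and Lemma 10. Adding points only enlarges clusters, so we prove the proposition for $X^+$. Let $\mu$ be its intensity measure. Lengths are now in the original units. We use the Chernoff bound
$$\mathbb P(\mathrm{Poisson}(\nu)\ge t)\le(3\nu/t)^t. \tag{10}$$

### C.1 Exploring a Cluster

Let $Z_\epsilon(\Delta)$ be the set of points that are within $e/q$ of some vertex of $\Delta$ and within $\epsilon e/q$ of its plane. If $\Delta'$ is adjacent to $\Delta$ with $W^2\le\epsilon$, then the new vertex of $\Delta'$ lies in $Z_\epsilon(\Delta)$. The first bound below is a version of the single link estimate of CLN. Our proof covers all noise levels.

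**Lemma 12.** *For every straddle simplex, $\mu(Z_\epsilon(\Delta))\le CN\epsilon$. If $\tau>0$, then also $\mu(Z_\epsilon(\Delta))\le CN(\epsilon e/\tau)^{D-d}$.*

*Proof.* For $j=1,2$, some unit vector of $V_j$ makes an angle of at least $\Theta/4$ with the plane of $\Delta$. Each line in that direction meets $Z_\epsilon(\Delta)$ in length $O(\epsilon e)$. Since $Z_\epsilon(\Delta)$ has diameter $O(e)$, it meets every translate of $V_j$ in $d$-volume $O(\epsilon e^d)$. This proves the first bound for $\tau=0$.

For $\tau>0$, the density of $\mu$ is at most $Cn\tau^{-(D-d)}$. Integrating over normal translations of length at most $\tau$ gives the first bound. The second holds because $Z_\epsilon(\Delta)$ has $D$-volume at most $Ce^d(\epsilon e)^{D-d}$. ∎

**Lemma 13 (Exploration).** *Suppose $\mu(Z_\epsilon(\Delta))\le\lambda$ for all straddle simplices. Let $s$ be a positive integer and $t>0$. Except with probability $(2n)^{d+1}(3s\lambda/t)^t$, every $\epsilon$-cluster with at least $s$ members contains a tree of $s$ simplices that together use at most $t+d+1$ points.*

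*Proof.* Fix a straddle simplex and add its vertices to $X^+$. Explore its cluster one simplex at a time, starting from the given one. To process $\Delta$, reveal the part of $Z_\epsilon(\Delta)$ not yet revealed. All neighbors in the cluster of the processed simplices are then known. Choose an unprocessed one by a fixed rule. Stop after processing $s$ simplices, or when none is left.

Each newly revealed region is determined by the past and has intensity at most $\lambda$. The number of points found is therefore stochastically dominated by $\mathrm{Poisson}(s\lambda)$. By the Mecke formula (Last and Penrose, 2017, Chapter 4) and (10), the expected number of starting simplices in $X^+$ whose exploration finds at least $t$ points is at most $(2n)^{d+1}(3s\lambda/t)^t$. ∎

*Proof of Proposition 11(a).* Take $t=H\log n$, $s=\lceil(t+d+1)^{d+1}\rceil$ and $\epsilon=\log n/(Ns)$. Lemma 12 gives $s\lambda\le C\log n$, with $C$ independent of $H$. For a large constant $H$, the exceptional probability in Lemma 13 is $O(n^{-(d+1)})$. Since $t+d+1$ points span fewer than $s$ simplices, no cluster has $s$ or more members. ∎

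*Proof of Proposition 11(c).* Take $t=H\Lambda$, $s=\lceil(t+d+1)^{d+1}\rceil$ and $\epsilon=1/s$. Then $\epsilon e/\tau\le\epsilon\log n\le1$. Since $D-d\ge2$ and $d\ge2$, the second bound of Lemma 12 gives
$$s\lambda\le CN\epsilon(\log n)^2\le C(\log\log n)^3 .$$
Thus $(3s\lambda/t)^t\le n^{-H/2}$ for large $n$. Choose $H$ large and conclude as in (a). ∎

### C.2 Points That Are Used Many Times

For part (b), we show that although a cluster may use order $\log n$ points, only order $\Lambda$ of those in any one place can be exchanged often.

Assume $N\asymp\log n$, and let $\epsilon_1=(\Lambda^d\log n)^{-1}$. Call $x\in X^+$ *heavy* if $x\in Z_{\epsilon_1}(\Delta)$ for at least $\sqrt{\log n}$ straddle simplices $\Delta\subset X^+\setminus\{x\}$. We call these simplices the *witnesses* of $x$. All other points are *light*.

**Lemma 14.** *With high probability, every point of $X^+$ has at most $C\Lambda$ heavy points within distance $e/q$.*

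*Proof.* The support of $\mu$ is covered by $O(n)$ balls of radius $e/q$. It therefore suffices to treat a fixed ball $U$ of radius $2e/q$, with failure probability $O(n^{-(d+2)})$.

All witnesses of points in $U$ lie in the concentric ball $U^+$ of radius $4e/q$. By (10), for a suitable $C_1$, the ball $U^+$ contains at most $C_1\log n$ points except with probability $n^{-(d+2)}$. Let $\mathcal E$ be the event that this bound holds and $U$ contains at least $h=\lceil H\Lambda\rceil$ heavy points, where $H\ge1$.

Color each point red with probability $1/2$. Independently, mark each point with probability $\zeta=(\log n)^{-1/(2d+2)}$. Let $\mathcal Z$ be the union of $Z_{\epsilon_1}(\Delta)$ over the straddle simplices $\Delta\subset X^+\cap U^+$ that have a marked vertex and no red vertex.

Condition on a configuration in $\mathcal E$, and select $h$ heavy points in $U$. Let $x$ be one of them. Its witnesses use at least $1/\zeta$ distinct vertices, since $v$ points span at most $v^{d+1}$ simplices. So with probability at least $1/2$, some witness has a marked vertex. Given the marks, choose such a witness. With probability $2^{-(d+2)}$, the point $x$ is red and this witness has no red vertex.

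Put $\chi=2^{-(d+4)}$. We have shown that each selected point is red and lies in $\mathcal Z$ with probability at least $2\chi$. Hence, with probability at least $\chi$, the set $\mathcal Z$ contains at least $\chi h$ red points.

By Markov's inequality, with probability at least $1-\chi/2$ the ball $U^+$ contains at most $2C_1\zeta\log n/\chi$ marked points. In that case Lemma 12 gives
$$\mu(\mathcal Z)\le C\zeta(\log n)^{d+1}N\epsilon_1\le\nu,\qquad \nu:=C'\zeta(\log\log n)^d\log n .$$
Consequently,
$$\tfrac{\chi}{2}\,\mathbb P(\mathcal E)\le\mathbb P\big(\mu(\mathcal Z)\le\nu\ \text{ and }\ \mathcal Z\text{ contains at least }\chi h\text{ red points}\big).$$

Without the conditioning, the red points form a Poisson process independent of the other points and their marks, and hence of $\mathcal Z$. By (10), the right side is at most $(3\nu/(\chi h))^{\chi h}$. For large $n$ we have $3\nu/(\chi h)\le\sqrt\zeta$, so this is at most $n^{-\chi H/(4d+4)}$. Choose $H$ large. ∎

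*Proof of Proposition 11(b).* Take $s=\lceil H'\Lambda^d\log n\rceil$ with $H'\ge1$, and $\epsilon=1/s\le\epsilon_1$. By Lemma 12, $s\lambda\le CN$. By Lemma 13, with high probability any cluster with at least $s$ members contains a tree of $s$ simplices on $v\le C\log n$ points. Let $h=C\Lambda$ be the bound of Lemma 14. These constants do not depend on $H'$. We count the simplices of such a tree.

A simplex with at most one light vertex is determined by one of the $v$ points and $d$ heavy points within $e/q$ of it. There are at most $vh^d$ such simplices.

Now fix a light point $x$, and consider a tree edge with exactly one end containing $x$. If $\Delta$ is the other end, then $x\in Z_{\epsilon_1}(\Delta)$. There are fewer than $\sqrt{\log n}$ such $\Delta$, and each has at most $d+1$ neighbors containing $x$. Delete these edges for every light $x$. This leaves at most $1+(d+1)v\sqrt{\log n}$ subtrees, and the set of light vertices is constant on each. A subtree with two or more light vertices has at most $h^{d-1}$ simplices.

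Altogether,
$$s\le vh^d+\big(1+(d+1)v\sqrt{\log n}\big)h^{d-1}\le C\Lambda^d\log n ,$$
with $C$ independent of $H'$. This is a contradiction when $H'>C$. ∎

## Appendix D. Proof of Theorem 4

*Proof of (a).* By Theorem 2(a), $\mathrm{bLAPD}\le C\Lambda^{-\omega}\le\eta$. Take an optimal bridge that repeats no simplex. Its weights sum to at least $3\Theta/4$, so it contains at least $c\Lambda^\omega\ge\kappa$ simplices. All of them lie within LAPD $\eta$ of one another, so the whole bridge is kept. Deleting simplices cannot decrease bLAPD, which gives equality. ∎

*Proof of (b).* Let $r=\lceil\kappa^{1/(d+1)}\rceil$ and $m=\lfloor\delta\Lambda/r\rfloor$, where $\delta$ is a small constant. We have $m\ge m_*$ if the constant $c$ in the hypothesis is small enough in terms of $\delta$. Put $\epsilon'=c'\min\{\eta,m^{-(d+1)}\}$ for a small constant $c'$.

Work in the units of Appendix A and take the bridge of Proposition 7. Within distance $\epsilon'$ of each of its points, place $r$ disjoint open balls of radius $\epsilon'/(4r)$ centered on $V_1\cup V_2$. There are $O(mr)$ balls, and $\log(r/\epsilon')=O(\log\log n)$. By (6), the product in Lemma 8 is at least $n^{-C\delta}$. For small $\delta$, with high probability $X$ meets all the balls in some translate of this pattern.

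Each simplex of the bridge then has at least $r^{d+1}\ge\kappa$ realizations in $X$. These are connected to one another by exchanging one vertex at a time, with weights at most $C\epsilon'\le\eta$ by (1). They are therefore all kept. Choosing one realization of each point gives a surviving bridge with weights $O(m^{-(d+1)})=O(\kappa\Lambda^{-(d+1)})$. ∎

*Proof of (c).* Apply Lemma 10 with Proposition 11(b) or 11(c). ∎
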